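# Exact Significance Testing for F₁ in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact paired permutation test needs one number, but existing algorithms obtain it by tabulating the whole null distribution. For F₁ on $N$ sentences of bounded length, that table can hold on the order of $N^3$ bits. We compute the exact $p$-value, as a fraction, in $\tilde O(N)$ bit operations. More generally, we treat every monotone function of $d\ge2$ additive counts in $\tilde O(N^{d-1})$ bit operations, and we prove that this exponent is optimal when the metric is a black box. We then obtain the same bound for sums of independent bounded lattice vectors with a bounded number of distinct laws. In particular, exact bootstrap percentile intervals for F₁ also take quasi-linear time. All algorithms are deterministic, need no genericity assumption on the data, and depend polynomially on sentence length.

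## 1 Introduction

Claims that one NLP system outperforms another usually rest on a paired permutation test (Yeh, 2000; Dror et al., 2018) or on the bootstrap (Koehn, 2004; Berg-Kirkpatrick et al., 2012). Both are defined by exponentially large sums, which are normally estimated by sampling.

Anonymous (n.d.) computes the permutation test for accuracy exactly in $O(LN^2)$ operations, for $N$ sentences of length at most $L$. The corresponding algorithm for F₁ takes $O(L^4N^5)$ operations. Zmigrod et al. (2022) use the fast Fourier transform to handle any statistic with $d$ additive components in $\tilde O(L^dN^d)$ arithmetic operations. They use four components for F₁, but two suffice, because swaps preserve the pooled totals. Exact table entries have up to $N$ bits, so this approach costs $\tilde O(L^2N^3)$ bit operations. That is essentially the size of the table, and faster convolution cannot improve it.

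This paper shows that the cost of an exact test is governed by the *boundary* of its rejection region. We prove three results.

- The permutation test for any monotone metric of $d$ counts takes $\tilde O(N^{d-1})$ bit operations (Theorem 1). For F₁ this is quasi-linear.
- The same bound holds for general sums of independent lattice vectors, including the bootstrap (Theorem 2).
- No algorithm for general monotone metrics has a smaller exponent (Theorem 3).

| Problem | Convolution (arithmetic) | Convolution (bit) | This paper (bit) |
|---|---|---|---|
| Permutation test, F₁ | $N^2$ | $N^3$ | $N$ |
| Permutation test, $d$ counts | $N^d$ | $N^{d+1}$ | $N^{d-1}$ |
| Bootstrap interval, F₁ | $N^2$ | $N^3$ | $N$ |
| Paired bootstrap test, F₁ | $N^4$ | $N^5$ | $N^3$ |

*Table 1: Operations needed for an exact answer, for fixed $L$ and $d$, up to logarithmic factors.*

We write the $p$-value as a signed sum of cumulative counts along the boundary, and we carry a small window of these counts around it. Abraham (2026) likewise replaces an innermost sum by cumulative probabilities, for multinomial and hypergeometric laws, whose probabilities have closed forms. Ours do not, so we use recurrences.

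Recurrences have been used before to reach isolated coefficients of generating functions. Massazza and Radicioni (2005) treat bivariate series under conditions on the recurrences, and Tachibana et al. (2018) treat normalizing constants of contingency tables. Costa et al. (2023) move a block of coefficients of a power of a nondegenerate polynomial. Harvey (2015) reaches coefficients of a power of an arbitrary polynomial by deformation, but running such a method once per boundary point would already be quadratic for F₁.

Our difficulty is that the metric dictates the route, and the leading coefficient of a recurrence may vanish along it. For permutation tests we give an explicit family of recurrences in which a suitable member always has a nonzero leading coefficient (§3). For general laws we show that all the information lost at singular points can be recovered from a few isolated coefficients (§4).

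## 2 Paired Permutation Test

On sentence $n\le N$, systems A and B receive count vectors $a_n,b_n\in\{0,\dots,L\}^d$. A system's score is a function $f$ of its summed counts. The dimension $d\ge2$ is fixed throughout, and constants and degrees of polynomial bounds may depend on it. We write $e_i$ for the unit vectors and $\mathbf 1=(1,\dots,1)$.

**Definition 1.** *A metric $f:\mathbb N^d\to\mathbb R$ is **monotone** if, in each coordinate, it is either nondecreasing or nonincreasing, with known directions. A set $E\subseteq\mathbb Z^d$ is an **up-set** if $k\in E$ implies $k+e_i\in E$ for every $i$.*

With $t$ true positives and $e$ errors, $F_1=t/(t+e/2)$, taken to be $0$ when $t=0$. This is a monotone metric with $d=2$, as are precision, recall and the Jaccard index. Macro-F₁ is monotone in two counts per class. BLEU is monotone in ten counts: four match counts, four $n$-gram totals and two lengths.

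Under the null hypothesis, each pair $(a_n,b_n)$ is swapped independently with probability $1/2$. Let $X$ be the resulting total for A, and let $T=\sum_n(a_n+b_n)$. Define

$$\operatorname{gap}(k)=f(k)-f(T-k),\qquad o=\Big|\operatorname{gap}\Big(\sum_n a_n\Big)\Big|,\qquad p=\mathbb P\big(|\operatorname{gap}(X)|\ge o\big).\tag{1}$$

If $o=0$, then $p=1$. Otherwise $p=2\,\mathbb P(\operatorname{gap}(X)\ge o)$, since $X$ and $T-X$ have the same law. The lower tail used by Anonymous (n.d.) equals $1-2\,\mathbb P(\operatorname{gap}(X)>o)$ and is handled in the same way.

Extend gap to $\mathbb Z^d$ by clamping each coordinate $k_i$ to $[0,T_i]$. Move the origin to $\sum_n a_n$, and negate the coordinates in which $f$ is nonincreasing. The region $\{\operatorname{gap}\ge o\}$ becomes an up-set $E$. In these coordinates, let $v_1,\dots,v_m$ be the distinct nonzero differences $b_n-a_n$, with multiplicities $n_1,\dots,n_m$. Then $m\le\min(N,(2L+1)^d)$, and

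$$F(x)=\prod_{j=1}^m(1+x^{v_j})^{n_j},\qquad p=\frac{2}{F(\mathbf 1)}\sum_{k\in E}F_k,\tag{2}$$

where $F_k$ is the coefficient of $x^k=x_1^{k_1}\cdots x_d^{k_d}$.

**Measuring the Cost of Exactness.** We count bit operations, and separately count *comparisons*, which are tests of membership in $E$. For F₁ a comparison involves only integers of $O(\log LN)$ bits. We use fast integer arithmetic and binary splitting (Chudnovsky and Chudnovsky, 1988), which clears denominators and multiplies along a balanced tree.

**Fact 1.** *The product of $M$ rational $r\times r$ matrices with $b$-bit numerators and denominators can be computed, over a common denominator, in $M\cdot\operatorname{poly}(r,b,\log M)$ bit operations.*

## 3 Exact Test for Monotone Metrics

We first move the sum in (2) to the boundary of $E$. Define the cumulative series

$$G(x)=F(x)\sum_{t\ge0}x^{t\mathbf 1},\qquad\text{so that}\qquad G_k=\sum_{t\ge0}F_{k-t\mathbf 1}.\tag{3}$$

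The *length* of a list $k_1,\dots,k_M$ of lattice points is $M+\sum_i\|k_{i+1}-k_i\|_1$. Proofs for this section are in App. A.

**Proposition 1.** *Let $F$ be any Laurent polynomial supported in a convex polytope $K\subseteq[-S,S]^d$, where $S$ is a positive integer, and let $E$ be an up-set. There are lattice points $k_1,\dots,k_M\in K+[-1,1]^d$, forming a list of length $O(S^{d-1})$, and signs $\sigma_i$ such that*

$$\sum_{k\in E}F_k=\sum_{i=1}^M\sigma_iG_{k_i}.$$

*They can be found with $O(S^{d-1})$ comparisons and $O(S^{d-1})$ intersections of a line with $K$.*

It remains to evaluate $G$ along this list. Write $G=\prod_j(1+s_jx^{v_j})^{n_j}$, where $j$ now ranges over $m+d+1$ factors:

- the $m$ factors of (2), with $s_j=1$;
- the cumulative factor, with $(s_j,v_j,n_j)=(-1,\mathbf 1,-1)$;
- $d$ trivial factors $(s_j,v_j,n_j)=(1,e_i,0)$, which will make our window full-dimensional.

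For a direction $u\in\mathbb Z^d$, set

$$J=\{j:u\cdot v_j\ne0\},\qquad w_j=\operatorname{sign}(u\cdot v_j)\,v_j,\qquad \kappa(u)=\sum_jn_j\min(0,u\cdot v_j).$$

For $I\subseteq J$, set $w_I=\sum_{j\in I}w_j$ and $s_I=\prod_{j\in I}s_j$.

**Proposition 2.** *For all $u,k\in\mathbb Z^d$,*

$$\big(u\cdot k-\kappa(u)\big)G_k=\sum_{\emptyset\ne I\subseteq J}s_I\Big(\kappa(u)-u\cdot k+\sum_{j\in I}(n_j+1)\,u\cdot w_j\Big)G_{k-w_I}.\tag{4}$$

Factors orthogonal to $u$ drop out of (4), a device familiar from box splines (de Boor et al., 1993). Every point on the right therefore lies strictly behind $k$ in direction $u$. This lets a convex set of known values grow outward, much like a droplet in a monotone cellular automaton (Bollobás et al., 2015). The shapes we need are the Minkowski sums of segments

$$Z=\sum_{j}[-v_j,v_j],\qquad C=\sum_{j\le m}[0,n_jv_j].$$

The set $C$ is the convex hull of the support of $F$. The set $Z$ contains $[-1,1]^d$ and has diameter $\operatorname{poly}(L)$, *independently of $N$*.

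**Proposition 3.** *Let $c$ be a lattice point of $C+3Z$. The values of $G$ on $c+5Z$ can be computed from its values on $c+4Z$ by $\operatorname{poly}(L)$ applications of (4), each with $u\cdot k-\kappa(u)>0$. This takes $\operatorname{poly}(L)$ arithmetic operations. The matrix of the resulting linear map can be computed in $\operatorname{poly}(L,\log N)$ bit operations.*

Since $c\pm e_i+4Z\subseteq c+5Z$, the window can take a unit step in any direction. We start it at a vertex $c_0$ of $C$, where its contents are easy to compute. Fig. 1 gives the algorithm.

```
def perm_test_monotone(a, b, f):
    if o = 0: return 1
    (k_1, σ_1), ..., (k_M, σ_M) ← list of Proposition 1 for K = C + Z
    c ← c_0;  window ← G on c + 4Z;  total ← 0
    for i in 1, ..., M:
        for each unit step c → c' along the segment to k_i:
            extend window to c + 5Z              # Proposition 3
            restrict window to c' + 4Z;  c ← c'
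        total += σ_i · window[k_i]
    return 2 · total / F(1)
```

*Figure 1: The exact test as a walk along the boundary of the rejection region.*

**Theorem 1.** *For every monotone metric,* `perm_test_monotone` *returns $p$ using $O((LN)^{d-1})$ comparisons and $N^{d-1}\operatorname{poly}(L)$ arithmetic operations. When its updates are composed by binary splitting, it uses the same comparisons and $N^{d-1}\operatorname{poly}(L,\log N)$ bit operations.*

**Corollary 1.** *The exact paired permutation $p$-value for F₁, precision, recall or the Jaccard index can be computed in $N\cdot\operatorname{poly}(L,\log N)$ bit operations.*

### 3.1 Practical Implementation

The window depends only on the distinct per-sentence differences between the systems. Its worst-case size is nevertheless a polynomial of high degree in $L$. We have not implemented the algorithm and claim no speedup at current benchmark sizes. Recurrence (4) involves cancellation, so our guarantees assume exact arithmetic. If a small additive error is acceptable, it is simpler to discard improbable outcomes (see Abraham, 2026). Our results determine $p$ exactly, however small it is and however close it lies to the significance level.

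## 4 Exact Test for the Bootstrap

Recurrence (4) relies on each sentence having two outcomes. A bootstrap draw has many, and its generating polynomial can have arbitrary nonnegative coefficients. The boundary bound still holds.

**Theorem 2.** *Let $X$ be a sum of $N$ independent random vectors in $\{-L,\dots,L\}^d$ having $m$ distinct laws, each specified by nonnegative integer weights at most $W$. For every up-set $E$, the probability $\mathbb P(X\in E)$ can be computed exactly and deterministically with $O((LN)^{d-1})$ comparisons and*

$$N^{d-1}\cdot\operatorname{poly}\big(m,L,\log(NW)\big)$$

*bit operations.*

The proof, in App. B, perturbs the lattice by a formal parameter $\varepsilon$, which turns each division by zero into a pole. A suitable system of routes keeps the order of these poles small. Every coefficient on the boundary then becomes a known linear form in a few unknown real numbers, and we eliminate the unknowns using isolated coefficients.

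**Corollary 2.** *(a) Let $X_A,X_B$ be the systems' totals on a paired bootstrap resample. For monotone $f$ and any threshold $\tau$, the probability that $f(X_A)-f(X_B)>\tau$ can be computed with $O((LN)^{2d-1})$ comparisons and $N^{2d-1}\operatorname{poly}(L,\log N)$ bit operations.*

*(b) The exact bootstrap percentile interval for one system's F₁, at any fixed rational level, can be computed in $N\cdot\operatorname{poly}(L,\log N)$ bit operations.*

## 5 Optimality

For F₁, linear time is necessary. If A is right and B is wrong on each of $N$ positive examples, then $p=2^{1-N}$, and correcting any one of B's answers doubles $p$. An exact algorithm must therefore read every example. For fixed $L$, Corollary 1 is optimal up to logarithmic factors.

In higher dimensions, the exponent of Theorem 1 is optimal for algorithms of the same generality. The proof is in App. C.

**Theorem 3.** *For fixed $d\ge2$ and all large $N$, there is a dataset with $L=1$ on which the following holds. Any algorithm that computes $p$ for every monotone $f$, given access only to values of $f$, needs $\Omega(N^{d-1})$ evaluations in the worst case. This includes randomized algorithms with error probability at most $1/3$.*

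## 6 Conclusion

Exact resampling tests can be evaluated along the boundary of the rejection region, at a cost of polylogarithmically many bit operations per boundary point for fixed sentence length. This determines the dependence on $N$ of the exact permutation test for F₁, and for monotone metrics as a class. The best dependence on $L$ remains open. So does the question of whether a particular metric with $d\ge3$, such as BLEU, can beat the black-box bound.

## References

L. Abraham. 2026. Fast exact p-values for tests on counts. arXiv:2612.32871.

S. A. Abramov and M. Petkovšek. 2002. On the structure of multivariate hypergeometric terms. *Advances in Applied Mathematics*, 29.

Anonymous. n.d. Exact paired permutation testing algorithms for NLP systems. ACL submission.

T. Berg-Kirkpatrick, D. Burkett, and D. Klein. 2012. An empirical investigation of statistical significance in NLP. In *EMNLP-CoNLL*.

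B. Bollobás, P. Smith, and A. Uzzell. 2015. Monotone cellular automata in a random environment. *Combinatorics, Probability and Computing*, 24.

C. de Boor, K. Höllig, and S. Riemenschneider. 1993. *Box Splines*. Springer.

D. V. Chudnovsky and G. V. Chudnovsky. 1988. Approximations and complex multiplication according to Ramanujan. In *Ramanujan Revisited*. Academic Press.

E. Costa, D. Harvey, and A. V. Sutherland. 2023. Counting points on smooth plane quartics. *Research in Number Theory*, 9.

R. Dror, G. Baumer, S. Shlomov, and R. Reichart. 2018. The hitchhiker's guide to testing statistical significance in natural language processing. In *ACL*.

D. Harvey. 2015. Computing zeta functions of arithmetic schemes. *Proceedings of the London Mathematical Society*, 111. arXiv:1402.3439.

M. van Hoeij. 1999. Finite singularities and hypergeometric solutions of linear recurrence equations. *Journal of Pure and Applied Algebra*, 139.

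P. Koehn. 2004. Statistical significance tests for machine translation evaluation. In *EMNLP*.

L. Lipshitz. 1988. The diagonal of a D-finite power series is D-finite. *Journal of Algebra*, 113.

F. Loeser and C. Sabbah. 1991. Équations aux différences finies et déterminants d'intégrales de fonctions multiformes. *Commentarii Mathematici Helvetici*, 66.

P. Massazza and R. Radicioni. 2005. On computing the coefficients of bivariate holonomic formal series. *Theoretical Computer Science*, 346.

Y. Tachibana, Y. Goto, T. Koyama, and N. Takayama. 2018. Holonomic gradient method for two way contingency tables. arXiv:1803.04170.

A. Yeh. 2000. More accurate tests for the statistical significance of result differences. In *COLING*.

R. Zmigrod, T. Vieira, and R. Cotterell. 2022. Exact paired-permutation testing for structured test statistics. arXiv:2205.01416.

## A Proofs for §3 (Exact Test for Monotone Metrics)

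**Proof of Proposition 1.** Every lattice point of $K$ lies on exactly one line $\ell_y(t)=(y,0)+t\mathbf 1$ with $y\in\{-2S,\dots,2S\}^{d-1}$, at a parameter $|t|\le S$. Let $\tau(y)$ be the least integer $t\in[-S,S]$ with $\ell_y(t)\in E$, or $S+1$ if there is none.

If the real line $\ell_y$ meets $K$, let $[\alpha(y),\beta(y)]$ be the parameter interval of the intersection, and put

$$t_-(y)=\max(\lceil\alpha(y)\rceil,\tau(y)),\qquad t_+(y)=\lfloor\beta(y)\rfloor.$$

When $t_-\le t_+$, the line contributes $G_{\ell_y(t_+)}-G_{\ell_y(t_--1)}$ to $\sum_{k\in E}F_k$. Both points lie in $K+[-1,1]^d$. All other lines contribute zero.

Group the lines into $O(S^{d-2})$ rows in which only $y_1$ varies. Along a row, $\tau$ is nonincreasing because $E$ is an up-set. A single staircase scan therefore finds all its values with $O(S)$ comparisons.

The lines of a row that meet $K$ form an interval, on which $\alpha$ is convex and $\beta$ is concave. Both take values in $[-S,S]$, so each has total variation $O(S)$, as does $\tau$. Rounding adds at most one per line. Hence $t_-$ and $t_+$ have total variation $O(S)$. List the row's positive points in order of $y_1$, and then its negative points. Each row, including the jump to the next, has length $O(S)$. ∎

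**Proof of Proposition 2.** Formal series supported on a finite set plus $\mathbb N\mathbf 1$ form an integral domain containing $G$. The map $\theta_u:x^k\mapsto(u\cdot k)x^k$ is a derivation of this domain, and it kills $1+s_jx^{v_j}$ for $j\notin J$. If $u\cdot v_j<0$, then $1+s_jx^{v_j}=s_jx^{v_j}(1+s_jx^{w_j})$. Logarithmic differentiation gives

$$\frac{\theta_uG}{G}=\kappa(u)+\sum_{j\in J}n_j(u\cdot w_j)\frac{s_jx^{w_j}}{1+s_jx^{w_j}}.$$

Thus $Q\cdot(\theta_u-\kappa(u))G=A\cdot G$, where

$$Q=\prod_{j\in J}(1+s_jx^{w_j}),\qquad A=\sum_{j\in J}n_j(u\cdot w_j)s_jx^{w_j}\prod_{i\in J\setminus\{j\}}(1+s_ix^{w_i}).\tag{5}$$

Comparing coefficients of $x^k$ yields

$$\sum_{I\subseteq J}s_I\big(u\cdot k-u\cdot w_I-\kappa(u)\big)G_{k-w_I}=\sum_{I\subseteq J}s_I\Big(\sum_{j\in I}n_j\,u\cdot w_j\Big)G_{k-w_I}.$$

Isolating the term $I=\emptyset$ gives (4). ∎

**Proof of Proposition 3.** Let $h(u)=\max_{z\in Z}u\cdot z=\sum_j|u\cdot v_j|$. For $z\ne0$, let $\mu(z)$ be the least $\mu>0$ with $z\in\mu Z$. Order the lattice points $z$ of $5Z\setminus4Z$ by increasing $\mu(z)$. Break ties by the number of facets of $\mu(z)Z$ that contain $z$, fewest first. We compute the values $G_{c+z}$ in this order.

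Fix $z$, and write $\mu=\mu(z)>4$ and $k=c+z$. Let $u$ be the sum of the primitive outer normals of the facets of $\mu Z$ containing $z$. Each of these normals attains its maximum over $\mu Z$ at $z$, and that maximum is positive. Hence $u\cdot z=\mu h(u)>0$. We apply (4) with this $u$.

*The leading coefficient is positive.* Only the cumulative factor separates $\kappa(u)$ from the minimum of $u$ over $C$:

$$\min_{y\in C}u\cdot y=\kappa(u)+\min(0,u\cdot\mathbf 1)\ge\kappa(u)-h(u).$$

Since $c\in C+3Z$, we have $u\cdot c\ge\kappa(u)-4h(u)$. Therefore

$$u\cdot k-\kappa(u)\ge(\mu-4)h(u)>0.$$

*The right-hand side is already known.* Write $z=\sum_jt_jv_j$ with $|t_j|\le\mu$. The equality $u\cdot z=\mu h(u)$ forces $t_jv_j=\mu w_j$ for every $j\in J$. For nonempty $I\subseteq J$, it follows that $z-2w_I\in\mu Z$.

So $z-w_I$ is the midpoint of $z$ and another point of $\mu Z$. It lies in $\mu Z$, and every facet containing it also contains $z$. Since $u\cdot w_I>0$, some facet containing $z$ does not contain $z-w_I$. Thus either $\mu(z-w_I)<\mu$, or $\mu(z-w_I)=\mu$ and $z-w_I$ lies on fewer facets. In both cases $z-w_I$ belongs to $4Z$ or precedes $z$.

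*Cost.* The polytope $5Z$ has $\operatorname{poly}(L)$ lattice points. Each facet normal is orthogonal to $d-1$ independent vectors $v_j$, so there are $\operatorname{poly}(L)$ normals, with entries bounded by $\operatorname{poly}(L)$. We evaluate (4) by expanding the polynomials (5), which have $\operatorname{poly}(L)$ terms with coefficients of $\operatorname{poly}(L,\log N)$ bits. Running the same steps on symbolic window values gives the matrix. The product of the $\operatorname{poly}(L)$ leading coefficients is a common denominator, and all numerators have $\operatorname{poly}(L,\log N)$ bits. ∎

**Proof of Theorem 1.** *Initialization.* Take $u=(1,2L+1,\dots,(2L+1)^{d-1})$, so that $u\cdot v_j\ne0$ for every $j$. Let $c_0\in C$ be the sum of $n_jv_j$ over those $j\le m$ with $u\cdot v_j<0$. Then

$$x^{-c_0}G=\prod_{j\le m}(1+x^{w_j})^{n_j}\sum_{t\ge0}x^{t\mathbf 1}.$$

The first window needs only monomials $x^z$ with $u\cdot z\le4h(u)$. Each factor $x^{w_j}$ or $x^{\mathbf 1}$ raises $u\cdot z$ by at least one. So only $\operatorname{poly}(L)$ such monomials occur, and multiplying the truncated binomial expansions gives the window. This takes $\operatorname{poly}(L)$ operations on numbers of $\operatorname{poly}(L,\log N)$ bits.

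*The walk.* The polytope $K=C+Z$ lies in $[-S,S]^d$ with $S=O(LN)$. It has the same facet normals as $Z$, so intersecting it with a line takes $\operatorname{poly}(L)$ operations. The point $c_0$ and the points of Proposition 1 lie in the convex set $C+2Z$.

Join consecutive points by rounding down the coordinates along the segment between them, changing one coordinate at a time. The resulting walk has $O((LN)^{d-1})$ unit steps and stays in $C+3Z$. Proposition 3 applies at every step, so the window is always correct. By Proposition 1 and (2), the output is $p$. This also proves the bounds on comparisons and arithmetic operations.

*Bit complexity.* The walk does not depend on the contents of the window. Each step, and each addition to `total`, is a linear map on the vector formed by the window and `total`. This vector has dimension $\operatorname{poly}(L)$, and each matrix is computable in $\operatorname{poly}(L,\log N)$ bit operations. Multiply the matrices using Fact 1 and apply the product to the initial vector. ∎

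## B Proofs for §4 (Exact Test for the Bootstrap)

Translate every summand into $\{0,\dots,2L\}^d$, and translate $E$ accordingly. Let $P_j$ be the polynomial whose coefficients are the weights of law $j$. It has degree at most $D=2dL$. If $n_j$ summands have law $j$, then

$$F=\prod_{j=1}^mP_j^{n_j},\qquad \mathbb P(X\in E)=\frac1{F(\mathbf 1)}\sum_{k\in E}F_k.$$

Define $G$ by (3). In this appendix, **small** means bounded by $\operatorname{poly}(m,L,\log(NW))$. A polynomial or matrix is small if its degrees, dimensions and coefficient bit lengths are small. All small objects below are computable in small time by standard linear algebra. For a variable $\zeta$, write $\theta_\zeta=\zeta\,\partial/\partial\zeta$.

### B.1 One Coefficient

We adapt to products of powers the idea of Harvey (2015), who deforms a diagonal form into the given polynomial. Let

$$\Lambda(z,y)=\sum_{i=0}^d\sum_{j=1}^m\frac{z_iy_j}{i+j}.$$

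Its coefficients form a Cauchy matrix, so every square submatrix is invertible.

**Lemma 1.** *Every monomial of degree $d+1$ in $z$ and degree $d+1$ in $y$ lies in the ideal generated by the polynomials $\theta_\zeta\Lambda$, where $\zeta$ ranges over all the variables.*

*Proof.* Let $I$ and $J$ index the $z$- and $y$-variables that occur in the monomial. We rewrite it, modulo the ideal, as a possibly empty combination of monomials of the same degrees with larger $|I|+|J|$. As $|I|+|J|\le2d+2$, this suffices.

Suppose $|I|\le|J|$. Inverting an $|I|\times|I|$ submatrix expresses each $z_i$, $i\in I$, through the forms $\partial\Lambda/\partial y_j$, $j\in J$, and the variables $z_{i'}$, $i'\notin I$. Substitute this expression for one occurrence of $z_i$. The terms containing $\partial\Lambda/\partial y_j$ lie in the ideal, because $y_j$ divides the monomial. If $|I|=d+1$, no other terms exist. Otherwise we choose a repeated variable $z_i$, and every remaining term has a larger $I$ and the same $J$.

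If $|J|<|I|$, then $|J|\le d$, so some $y_j$ is repeated. The same argument applies with $y$ and $z$ exchanged. ∎

**Lemma 2.** *Any one coefficient $F_k$ can be computed in $N\cdot\text{small}$ bit operations.*

*Proof.* For a polynomial $H$ without constant term and a monomial $\Omega$, let $\varphi_\Omega(g)$ be the coefficient of $\Omega$ in $g\,e^H$. If $g$ is a monomial, applying $\theta_\zeta$ to $g\,e^H$ gives

$$\varphi_\Omega(g\,\theta_\zeta H)=(\deg_\zeta\Omega-\deg_\zeta g)\,\varphi_\Omega(g).\tag{6}$$

*Step 1: coefficients of $e^\Lambda$.* Take $H=\Lambda$, and say that a monomial has level $q$ if it has degree $q$ in each of $z$ and $y$. The state at $\Omega$ consists of the values $\varphi_\Omega(g)$ for monomials of level at most $d$. By Lemma 1 and (6), it also determines the values at level $d+1$.

We pass from $\Omega$ to $\Omega'=\Omega z_iy_j$ as follows. If $z_i\nmid g$, then (6) replaces $\varphi_{\Omega'}(g)$ by $\varphi_{\Omega'}(g\,\theta_{z_i}\Lambda)/\deg_{z_i}\Omega'$. Treat $y_j$ in the same way in each resulting monomial. Every monomial now has the form $z_iy_jg'$ with $g'$ of level at most $d+1$, and $\varphi_{\Omega'}(z_iy_jg')=\varphi_\Omega(g')$.

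Thus a small rational matrix maps one state to the next. The state at $\Omega=1$ is known. By Fact 1, any coefficient of $e^\Lambda$ of level at most $N$ costs $N\cdot\text{small}$ bit operations.

*Step 2: deformation.* Homogenize each $P_j$ to degree $D$ using a variable $x_0$. Let $k_0=ND-\sum_{i\ge1}k_i$. If any of $k_0,\dots,k_d$ is negative, then $F_k=0$. Otherwise set

$$H=(1-t)\,\Lambda(x_0^D,\dots,x_d^D,y)+t\sum_jy_jP_j(x),\qquad \Omega=\prod_{i=0}^dx_i^{k_i}\prod_jy_j^{n_j}.$$

At $t=1$ we have $\varphi_\Omega(1)=F_k/\prod_jn_j!$. Level $q$ now means degree $qD$ in $x$ and degree $q$ in $y$. Let $V(t)$ be the vector of values $\varphi_\Omega(g)$ for monomials of level at most $2d$. It has small dimension, and its entries are polynomials in $t$ of degree at most $N$.

If $x^\alpha y^\beta$ has level $2d+1$, then

$$\sum_i\lfloor\alpha_i/D\rfloor\ge\frac{(2d+1)D-(d+1)(D-1)}{D}>d.$$

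It is therefore divisible by a monomial of Lemma 1, with $z_i=x_i^D$. Consequently the linear map $(g_\zeta)\mapsto\sum_\zeta g_\zeta\,\theta_\zeta H$, from tuples of level $2d$ to polynomials of level $2d+1$, is surjective at $t=0$.

Choose a maximal minor $\chi(t)$ of this map with $\chi(0)\ne0$. By Cramer's rule and (6), $\chi$ times any value at level $2d+1$ is a combination of entries of $V$ with small polynomial coefficients. Also $\frac{d}{dt}\varphi_\Omega(g)=\varphi_\Omega(g\,\partial_tH)$, and $\partial_tH$ has level one. Hence

$$\chi(t)V'(t)=A(t)V(t)$$

for a small polynomial matrix $A$.

Write $V=\sum_rV_rt^r$. Comparing coefficients of $t^r$ expresses $\chi(0)(r+1)V_{r+1}$ through a small number of preceding coefficients, and this leading factor never vanishes. Each entry of $V_0$ is zero or a coefficient from Step 1. Fact 1 now yields $V(1)=\sum_{r\le N}V_r$, as well as $\prod_jn_j!$, within the stated bound. ∎

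### B.2 Moving Through Singular Points

Let $\Phi$ be either $F$ or $G$. Its coefficients are bounded and vanish outside $\mathbb N^d$. The next lemma combines the dimension count of Lipshitz (1988), difference equations for Mellin integrals (Loeser and Sabbah, 1991), and the $\varepsilon$-shift used for univariate recurrences by van Hoeij (1999).

**Lemma 3.** *One can compute a small integer $\rho$, a vector $r$ of small positive integers, a small polynomial $\beta$, and small polynomial matrices $B_{\pm i}$ with the following property. There are series $\widehat\Phi_k\in\mathbb R[[\varepsilon]]$, for $k\in\mathbb Z^d$, with constant terms $\Phi_k$, such that the vectors $Y(c)=(\widehat\Phi_{c+w})_{w\in\{0,\dots,\rho\}^d}$ satisfy*

$$\beta(c-\varepsilon r)\,Y(c\pm e_i)=B_{\pm i}(c-\varepsilon r)\,Y(c)\tag{7}$$

*for every $c\in\mathbb Z^d$. Moreover, $\beta(c-\varepsilon r)$ is never the zero polynomial in $\varepsilon$.*

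*Proof.* On the cube $(0,\frac12)^d$, put

$$\Psi=\Phi\prod_i(1-2x_i)^\eta,\qquad \Pi=(1-x^{\mathbf 1})\prod_jP_j\prod_i(1-2x_i),\qquad\Delta=\deg\Pi.$$

Write $\theta^\alpha=\prod_i\theta_{x_i}^{\alpha_i}$. By induction, $\Pi^{|\alpha|}\,\theta^\alpha\Psi/\Psi$ is an integer polynomial in $x$ and $\eta$ of degree at most $|\alpha|\Delta$ in $x$.

Fix an axis $i$ and let $\rho=(d+1)!\,(\Delta+2)^d+1$. There are at least $\rho^{d+1}/(d+1)!$ polynomials $\Pi^\rho x_i^l\,\theta^\alpha\Psi/\Psi$ with $l+|\alpha|\le\rho$. They involve at most $(\rho(\Delta+2))^d$ monomials in $x$, which is fewer. Linear algebra over $\mathbb Q[\eta]$ therefore gives small polynomials $q_l$, not all zero, with

$$\sum_{l=0}^{\rho}x_i^l\,q_l(\theta,\eta)\Psi=0.$$

After dividing by a power of $\eta$, we may assume that some $q_l(\cdot,0)$ is nonzero.

For $\operatorname{Re}s_j<0$ for all $j$, and $\operatorname{Re}\eta>-1$, define

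$$R(s,\eta)=\int_{(0,1/2)^d}\Psi\,x^{-s-\mathbf 1}\,dx.$$

When $\eta>\rho$, integration by parts produces no boundary terms and gives

$$\sum_{l=0}^\rho q_l(s-le_i,\eta)\,R(s-le_i,\eta)=0.\tag{8}$$

By analyticity in $\eta$, this also holds at $\eta=0$. There, termwise integration gives

$$R(s):=R(s,0)=\sum_{k\in\mathbb N^d}\Phi_k\prod_{j=1}^d\frac{2^{s_j-k_j}}{k_j-s_j}.\tag{9}$$

This series continues $R$ meromorphically to $\mathbb C^d$, and (8) continues with it.

We now have a nonzero recurrence of order at most $\rho$ along each axis. Let $\mathbf R(s)=(R(s+w))_{w\in\{0,\dots,\rho\}^d}$. Solving the recurrence for its first or last nonzero term expresses each new entry of $\mathbf R(s\pm e_i)$ through $\mathbf R(s)$. Let $\beta\ne0$ be the product of all denominators that arise. Then $\beta(s)\mathbf R(s\pm e_i)=B_{\pm i}(s)\mathbf R(s)$ for small polynomial matrices $B_{\pm i}$.

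Choose $r\in\{1,\dots,\deg\beta+1\}^d$ at which the top homogeneous part of $\beta$ is nonzero. Then $\beta(c-\varepsilon r)$ has degree exactly $\deg\beta$ in $\varepsilon$, for every $c$. Finally, set

$$\widehat\Phi_k=R(k-\varepsilon r)\prod_j(\varepsilon r_j).$$

By (9), this is holomorphic near $\varepsilon=0$. The term indexed by $k$ tends to $\Phi_k$, and every other term vanishes at $\varepsilon=0$. Substituting $s=c-\varepsilon r$ gives (7). ∎

Following the boundary step by step could meet a zero of $\beta$ at every step, producing a pole of very high order. Short detours avoid this. A similar freedom in the choice of path underlies the structure theory of hypergeometric terms (Abramov and Petkovšek, 2002).

**Lemma 4.** *There is a small integer $\omega$ such that, for any lattice points $c,c'$ of small bit length, there is a matrix $U$ over $\mathbb Q(\varepsilon)$ with $Y(c')=U\,Y(c)$ for which $\varepsilon^\omega U$ has no pole at $0$. For small $\nu$, the matrix $\varepsilon^\omega U$ can be computed modulo $\varepsilon^{\nu+1}$ in $(1+\|c-c'\|_1)\cdot\text{small}$ bit operations.*

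*Proof.* Let $\delta=\deg\beta$. For $0\le i\le d$, let $c^{(i)}$ take its first $i$ coordinates from $c'$ and the rest from $c$. The polynomial $\prod_i\beta(c^{(i)}+z)$ in $z$ is nonzero and has degree at most $(d+1)\delta$. Exhaustive search therefore finds a non-root $z\in\{0,\dots,(d+1)\delta\}^d$.

Walk by unit steps from $c$ to $c^{(0)}+z$, then along the axis-parallel segments through $c^{(1)}+z,\dots,c^{(d)}+z$, and then to $c'$. Each of these $d$ segments has an endpoint where $\beta\ne0$, so it contains at most $\delta$ zeros of $\beta$. The first and last legs have at most $d(d+1)\delta$ steps each.

Let $U$ be the product of the matrices $B_{\pm i}/\beta$ from (7) along this path. A factor can have a pole at $\varepsilon=0$ only if its step starts at a zero of $\beta$, and the pole has order at most $\delta$. Thus $\omega=d(2d+3)\delta^2$ suffices.

To compute the product, remove the pole from each factor, reduce modulo $\varepsilon^{\nu+1}$, multiply, and restore the remaining power of $\varepsilon$. Multiplication in $\mathbb Q[\varepsilon]/(\varepsilon^{\nu+1})$ is represented by rational matrices of size $\nu+1$, so Fact 1 applies. ∎

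### B.3 Summing Along a List

We do not know the higher coefficients of the series $\widehat\Phi_k$. The next proof eliminates them.

**Lemma 5.** *Let $k_1,\dots,k_M$ be a list of length $\mathcal L\le\operatorname{poly}(LN)$, with coordinates of size $O(LN)$, and let $\sigma\in\{-1,0,1\}^M$. Suppose that any one value $\Phi_{k_i}$ can be computed in $N\cdot\text{small}$ bit operations. Then $\sum_i\sigma_i\Phi_{k_i}$ can be computed in $(\mathcal L+N)\cdot\text{small}$ bit operations.*

*Proof.* Repeat the last point with weight zero until $M$ is a power of two.

*Step 1: a linear form in few unknowns.* For a dyadic interval $I$ of indices with left and right halves $I_0,I_1$, fix the matrix $U_I$ of Lemma 4 from $k_{\min I}$ to $k_{\min I_1}$. Let $\mathbf e$ be the row vector that selects $\widehat\Phi_c$ from $Y(c)$. Define row vectors

$$w_{\{i\}}=\sigma_i\mathbf e,\qquad w_I=w_{I_0}+w_{I_1}U_I.$$

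By induction, $\sum_{i\in I}\sigma_i\widehat\Phi_{k_i}=w_I\,Y(k_{\min I})$. The scaled rows $\bar w_I=\varepsilon^{\omega\log_2|I|}w_I$ satisfy

$$\bar w_I=\varepsilon^\omega\bar w_{I_0}+\bar w_{I_1}(\varepsilon^\omega U_I),\tag{10}$$

so none of them has a pole at $0$.

Let $\nu=\omega\log_2M$, which is small. The desired sum is the coefficient of $\varepsilon^\nu$ in $\bar w_{\{1,\dots,M\}}Y(k_1)$. Let $\xi$ be the real vector of all coefficients of $Y(k_1)$ up to order $\nu$. It has small dimension and does not depend on $\sigma$. We obtain

$$\sum_i\sigma_i\Phi_{k_i}=\lambda(\sigma)\cdot\xi,\tag{11}$$

where the rational vector $\lambda(\sigma)$ is linear in $\sigma$. It is computed by evaluating (10) modulo $\varepsilon^{\nu+1}$.

At each level of the dyadic tree, the distances $\|k_{\min I}-k_{\min I_1}\|_1$ sum to at most $\mathcal L$. All the matrices $\varepsilon^\omega U_I$ together therefore cost $\mathcal L\cdot\text{small}$. Store each row and matrix over a common denominator. The bit length of the numbers in $\bar w_I$ is then at most the sum of those for $\bar w_{I_0}$, $\bar w_{I_1}$ and $\varepsilon^\omega U_I$, plus a small term. Summing over the levels, one evaluation of $\lambda$ costs $\mathcal L\cdot\text{small}$ bit operations.

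*Step 2: eliminating the unknowns.* Let $\lambda_i$ be the value of $\lambda$ on the $i$th unit vector, so that $\Phi_{k_i}=\lambda_i\cdot\xi$. Maintain a set $\mathcal A$ of indices, initially empty, and let $\mathcal V$ be the span of $\{\lambda_i:i\in\mathcal A\}$.

Suppose $\lambda(\sigma)\notin\mathcal V$. By linearity, the restriction of $\sigma$ to one of the two halves of the list also has its image outside $\mathcal V$. Repeated halving finds an index $i$ with $\lambda_i\notin\mathcal V$ after $O(\log M)$ evaluations of $\lambda$. Add this index to $\mathcal A$.

Each round increases $\dim\mathcal V$, so there are only a small number of rounds. At the end, we solve $\lambda(\sigma)=\sum_{i\in\mathcal A}\gamma_i\lambda_i$ over $\mathbb Q$. By (11),

$$\sum_i\sigma_i\Phi_{k_i}=\sum_{i\in\mathcal A}\gamma_i\Phi_{k_i}.$$

The values on the right cost $N\cdot\text{small}$ in total. All span tests and linear systems have small dimension and entries of $\mathcal L\cdot\text{small}$ bits. Fraction-free elimination with fast arithmetic handles them within the stated bound. ∎

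**Proof of Theorem 2.** Let $k$ have coordinates of size $O(LN)$. By (3), $G_k$ is a sum of coefficients of $F$ along a list of length $O(LN)$. Lemmas 2 and 5, with $\Phi=F$, compute it in $N\cdot\text{small}$ bit operations. Hence the hypothesis of Lemma 5 also holds for $\Phi=G$. Apply that lemma to the list of Proposition 1 for $K=[0,2LN]^d$, which has length $O((LN)^{d-1})$. Finally, divide by $F(\mathbf 1)=\prod_jP_j(\mathbf 1)^{n_j}$. ∎

**Proof of Corollary 2.** (a) The vector $(X_A,X_B)$ is a sum of $N$ independent draws from the pairs $(a_n,b_n)$. After clamping and negating coordinates as in §2, the event is an up-set in $\mathbb Z^{2d}$. Apply Theorem 2 with $m=1$ and $W=N$.

(b) For one system, Theorem 2 with $d=2$ computes $\mathbb P(F_1>\tau)$ in quasi-linear time for any rational $\tau$ of $O(\log LN)$ bits. Every attainable F₁ value is a fraction with denominator at most $3LN$, and distinct such fractions differ by at least $(3LN)^{-2}$. Thus $O(\log LN)$ bisection steps isolate each quantile, and continued fractions recover it exactly. ∎

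## C Proof for §5 (Optimality)

**Proof of Theorem 3.** Let $q=2\lfloor N/(2d)\rfloor$. For each $i\le d$, take $q$ sentences with $\{a_n,b_n\}=\{e_i,0\}$. Give both systems zero counts on the remaining sentences. Then $T=q\mathbf 1$, and every point of $\{0,\dots,q\}^d$ has positive null probability. Orient the pairs so that the coordinates of $\sum_na_n$ add up to $dq/2+1$.

For the metric $f_0(k)=\sum_ik_i$, we have $o=2$. The middle layer $\sum_ik_i=dq/2$ contains $\Omega(N^{d-1})$ points, all with gap zero. For each $z\ne T/2$ in this layer, define

$$f_z(k)=f_0(k)+\mathbb 1[k=z]-\mathbb 1[k=T-z].$$

The metric $f_z$ is nondecreasing, because $f_0$ increases by one between adjacent layers and only the middle layer was changed, by at most one. Its observed effect is still $2$. Its two-sided rejection region is that of $f_0$ together with $z$ and $T-z$, so its $p$-value is strictly larger.

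The runs of an algorithm on $f_0$ and $f_z$, with the same random bits, agree until it evaluates the metric at $z$ or $T-z$. If it errs with probability at most $1/3$ on each, then its run on $f_0$ must query this pair with probability at least $1/3$. There are $\Omega(N^{d-1})$ disjoint pairs, so the expected number of evaluations on $f_0$ is $\Omega(N^{d-1})$. ∎
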